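# THE LIMITS OF ITERATING THE $m$ OUT OF $n$ BOOTSTRAP FOR STEIN CONFIDENCE SETS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A confidence set for a mean vector $\theta$ can be built on a Stein estimator that shrinks towards a subspace $\mathbb L$, with its critical value supplied by the $m$ out of $n$ bootstrap. One level of resampling is known to give coverage error $O(n^{-1/4})$, both on and off $\mathbb L$, and two nested levels give $O(n^{-1/3})$. We ask where this sequence leads. For densities with all moments, and smooth roots that increase to infinity along rays, we show that $k$ levels with sizes in geometric progression give $O(n^{-k/(2k+2)})$ at each fixed $\theta$. We then prove a barrier at $n^{-1/2}$, for standard normal data and the usual range of shrinkage constants. Every finite system of calibrations with polynomially separated sizes has, for some root arbitrarily close to the Euclidean norm, an error on $\mathbb L$ that is not $o((\ell/n)^{1/2})$, where $\ell$ is the largest size at the deepest level. Both exponents double for even roots. Adding extrapolation removes the barrier and gives $O(n^{-k/2})$ with $k$ levels. These upper bounds also hold for the nonparametric bootstrap.

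*Key words and phrases:* Calibration, coverage error, extrapolation, iterated bootstrap, lower bound, $m$ out of $n$ bootstrap, Stein estimator.

## 1. Introduction

Let $X_1,\ldots,X_n$ be a random sample from a density $p(x-\theta)$ on $\mathbb R^d$, where $p$ is known and has mean zero. Let $T_{n,S}$ be the generalized Stein estimator, which pulls the sample mean towards a proper subspace $\mathbb L$. The limit law of $n^{1/2}(T_{n,S}-\theta)$ changes abruptly when $\theta$ enters $\mathbb L$, and the conventional bootstrap is inconsistent there (Beran (1997)). Cheung, Lee and Young (2006) chose the resample sizes of the $m$ out of $n$ bootstrap to balance its coverage errors on and off $\mathbb L$. They obtained $O(n^{-1/4})$ with one level of resampling and $O(n^{-1/3})$ with a specially arranged double bootstrap.

Can further iteration deliver any prescribed order of accuracy? For the full-size bootstrap in regular problems it can, since each calibration gains a fixed power of $n$ (Beran (1987), Hall and Martin (1988)). Here, however, each new level needs room between $1$ and $n$. Accuracy on $\mathbb L$ calls for widely separated sizes, while accuracy off $\mathbb L$ calls for large ones.

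The closest earlier results stop at two levels. The double bootstrap just mentioned originates with Cheung, Lee and Young (2005), who treated nonregular smooth function models; see also Lee (1999) for regular models. Later work on the $m$ out of $n$ bootstrap has largely concerned the choice of one size: see Bickel and Sakov (2008) and Dalitz and Lögler (2024). Deep iteration has been studied for bias correction with full-size resamples, for example by Schäfer (2024). Extrapolation in the resample size is due to Bickel and Yahav (1988). Bickel, Götze and van Zwet (1997) used it to recover second-order accuracy in regular cases, and they and Bickel and Sakov (2002) also examined it when the conventional bootstrap fails. We know of no earlier lower bound covering iterated $m$ out of $n$ schemes of arbitrary depth.

Our answer has three parts. First, $1/4$ and $1/3$ begin the sequence of exponents $k/(2k+2)$, which is attained by calibrating one critical value repeatedly at geometrically increasing sizes. Second, no finite arrangement of calibrations with polynomially separated sizes attains the limit $1/2$ for all roots, even with normal data. Third, combining iteration with extrapolation gives every polynomial order in both regimes at once. A linear combination of three non-iterated quantiles already attains the order $n^{-1/2}$ that calibration cannot reach.

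The results concern ideal bootstraps, without Monte Carlo error, at fixed $\theta$. They do not cure the failure at distance $n^{-1/2}$ from $\mathbb L$ noted by Cheung, Lee and Young (2006); see Andrews and Guggenberger (2010) for the general phenomenon.

Section 2 defines the schemes. Section 3 gives upper and lower bounds for calibration, Section 4 treats extrapolation, and Section 5 allows $p$ to be unknown. The Appendix contains the proofs.

## 2. Bootstrap Calibration Revisited

Let $J$ be the projection onto $\mathbb L^\perp$, let $d_0=\dim\mathbb L^\perp$, and fix $c>0$. For a sample of size $N$ from $p(x-\vartheta)$, with mean $\bar X_N$, the estimator and the root are
$$T_{N,S}=\bar X_N-\frac{cJ\bar X_N}{N\|J\bar X_N\|^2},\qquad R_N=f\big(N^{1/2}(T_{N,S}-\vartheta)\big).$$
With $Z_N=N^{1/2}(\bar X_N-\vartheta)$, we have $R_N=\Psi(Z_N,N^{1/2}J\vartheta)$, where
$$\Psi(z,\nu)=f\Big(z-c\frac{Jz+\nu}{\|Jz+\nu\|^2}\Big),\qquad \nu\in\mathbb L^\perp,$$
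and $\Psi=\infty$ if $Jz+\nu=0$. We assume throughout:

(A1) $p$ has finite moments of all orders;

(A2) $f$ is continuous, is $C^\infty$ with $w^{\rm T}\nabla f(w)>0$ for $w\ne0$, and tends to infinity with $\|w\|$.

The norm $f=\|\cdot\|$ satisfies (A2). Let $Z\sim N_d(0,\Sigma)$, where $\Sigma$ is the covariance matrix of $p$. Write $G$ and $H$ for the distribution functions of $f(Z)$ and $\Psi(Z,0)$.

A *rule* is a function $\xi(u,\vartheta)$, nondecreasing in the nominal level $u$. For a fixed $\alpha\in(0,1)$, it gives the confidence set
$$\{\vartheta:f(n^{1/2}(T_{n,S}-\vartheta))\le\xi(\alpha,\bar X_n)\}.$$
Define
$$\pi_N[\xi](u,\vartheta)=\mathbb P_\vartheta\{R_N\le\xi(u,\bar X_N)\}.$$
The coverage error is ${\rm CE}=\pi_n[\xi](\alpha,\theta)-\alpha$.

The $m$ out of $n$ parametric bootstrap is the rule $q_m(u,\vartheta)$, the $u$th quantile of $R_m$ under $\mathbb P_\vartheta$. To *calibrate* $\xi$, we adjust its level by the coverage that a rule $\xi'$ has in resamples of size $M$:
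$$\mathcal C_M(\xi,\xi')(u,\vartheta)=\xi\big(\pi_M[\xi']^{-1}(u,\vartheta),\vartheta\big).\tag{1}$$
Inverses are generalized inverses in the first argument. The two double bootstraps of Cheung, Lee and Young (2006), with resampling centred at the sample mean, are $\mathcal C_m(q_m,q_L)$ and $\mathcal C_M(q_m,q_L)$.

A *scheme* is a rule obtained from rules $q_m$ by finitely many applications of (1). We record it as an ordered tree whose top node, at level $0$, is the observed sample of size $n$. For $q_m$, the top node has one child, of size $m$. For $\mathcal C_M(\xi,\xi')$, we attach the tree of $\xi'$ to that of $\xi$ as a further branch, its top node becoming a level-$1$ node of size $M$.

The *shape* of a scheme is its tree without the sizes, and does not vary with $n$. Its *depth* is its largest level. For $\eta>0$, the sizes are *$\eta$-admissible* if every node $v$ below the top satisfies
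$$n^\eta\le n_v\le n^{-\eta}n_{{\rm parent}(v)}.$$
A scheme is *admissible* if this holds for some $\eta$ and all large $n$.

## 3. First Approach: Repeated Calibration

### 3.1. Ladders

For $m_1<\cdots<m_k<n$, define
$$\xi_1=q_{m_1},\qquad \xi_j=\mathcal C_{m_j}(\xi_{j-1},\xi_{j-1}),\quad j=2,\ldots,k.$$
We call $\xi_k$ a *ladder*. It has depth $k$, and each of its calibrations uses a larger size than the one before.

**Theorem 1.** *Assume* (A1) *and* (A2)*, fix $k\ge1$, and let $m_j=\lceil n^{j/(k+1)}\rceil$. Then, for every $\theta\in\mathbb R^d$, the ladder satisfies*

(i) ${\rm CE}=O(n^{-k/(2k+2)})$;

(ii) ${\rm CE}=O(n^{-k/(k+1)})$ *if $f$ is even, whether or not $p$ is symmetric.*

For $k=1,2$, part (i) recovers the sizes and orders of Cheung, Lee and Young (2006). Part (ii) shows that the spherical sets in their simulations have the better orders $n^{-1/2}$ and $n^{-2/3}$.

The proof explains the geometric progression. When successive ratios are equal, every calibration is, after rescaling, nearly the same map. The coverage error is comparable to the change that one more calibration, at size $n$, would make. Each step reduces that change by a factor of order $(m_{j-1}/m_j)^{1/2}$.

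### 3.2. General schemes

A general scheme may have many more free sizes, which can be used to cancel error terms. The next theorem limits what such cancellation can achieve.

Fix an integer $l\ge1$ and a number $\varepsilon>0$. Let $\mathcal F_1$ consist of the $f$ satisfying (A2) for which $f-\|\cdot\|$ is smooth, compactly supported and of $C^l$ norm less than $\varepsilon$. Let $\mathcal F_2$ consist of its even members.

**Theorem 2.** *Let $p$ be standard normal, $d_0\ge3$ and $0<c<2(d_0-2)$. Fix $\iota\in\{1,2\}$, $\eta>0$ and $k\ge1$.*

(i) *For each shape of depth $k$, there are a finite set $\mathcal F_0\subset\mathcal F_\iota$ and a constant $C>0$ such that, for all large $n$, all $\eta$-admissible sizes and all $\theta\in\mathbb L$,*
$$\max_{f\in\mathcal F_0}|{\rm CE}|\ge C(\ell/n)^{\iota/2},\tag{2}$$
*where $\ell$ is the largest size at level $k$.*

(ii) *For each $\theta_0\in\mathbb L$ and $\theta_1\notin\mathbb L$, there are a finite set $\mathcal F_0\subset\mathcal F_\iota$ and a constant $C>0$ such that, for all large $n$ and all $\eta$-admissible ladders of depth $k$,*
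$$\max_{f\in\mathcal F_0,\ \theta\in\{\theta_0,\theta_1\}}|{\rm CE}|\ge Cn^{-\iota k/(2k+2)}.$$

Thus the sizes in Theorem 1 are optimal among ladders, and they attain the order in (2). Since $\ell\ge n^\eta$, the two theorems determine which exponents iteration can reach.

**Corollary 1.** *Under the conditions of Theorem 2, there is an admissible scheme with ${\rm CE}=O(n^{-a})$ for every $f\in\mathcal F_\iota$ and every $\theta$ if and only if $a<\iota/2$.*

The lower bounds concern sizes that must serve several roots. They do not exclude tuning to one particular $f$ and $\alpha$. We also leave open the best exponent among all schemes of a given depth. For normal data it can exceed that of the ladder.

**Proposition 1.** *Let $p$ be normal and assume* (A2)*. With $L=\lceil(n/16)^{1/5}\rceil$, $m=L+1$ and $M=\lceil(Ln)^{1/2}\rceil$, the scheme $\mathcal C_M(q_m,q_L)$ has ${\rm CE}=O(n^{-2/5})$ for every $\theta$.*

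## 4. Second Approach: Extrapolation

### 4.1. Non-iterated version

The obstruction behind (2) is a sum over the deepest nodes, all of which enter with the same sign. A linear combination of quantiles is free to use both signs.

**Proposition 2.** *Assume* (A1) *and* (A2)*, and let $m=\lceil n^{1/2}\rceil$. The critical value*
$$5q_{4m}(\alpha,\bar X_n)-2q_m(\alpha,\bar X_n)-2q_{16m}(\alpha,\bar X_n)$$
*gives coverage error $O(n^{-1/2})$ for every $\theta$.*

### 4.2. Iterated version

Near $\mathbb L$, a quantile at size $N$ has an expansion in $N^{-1/2}$ and $N^{1/2}J\vartheta$. We therefore fit both negative and positive powers of $N^{1/2}$, and discard the positive ones. The product of the two variables does not depend on $N$, so no such fit can remove it. We remove its effect by additive iteration in the manner of Hall and Martin (1988), discarding more powers at each level.

Fix $k\ge1$, $0<\sigma\le1/(k+1)$, $K\ge(k+1)/2$ and an integer $r\ge4K/\sigma$. Put $m_i=\lceil n^{i\sigma}\rceil$ and $\zeta_{0,N}=0$. For $i=1,\ldots,k$, let $\omega_{i,N}(\vartheta)$ be the $\alpha$th quantile of $R_N-\zeta_{i-1,N}(\bar X_N)$ under $\mathbb P_\vartheta$. Solve
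$$\omega_{i,N}(\vartheta)=\sum_{j=-r}^r a_{ij}(\vartheta)N^{-j/2},\qquad N=m_i,\,4m_i,\,\ldots,\,(2r+1)^2m_i,\tag{3}$$
and set, for all $N$,
$$\zeta_{i,N}=\zeta_{i-1,N}+a_{i,i-1}N^{-(i-1)/2}+a_{ii}N^{-i/2}.$$
The critical value $\zeta_{k,n}(\bar X_n)$ uses $k$ nested levels. Its largest resample has size $O(n^{k\sigma})$, which can be an arbitrarily small power of $n$.

**Theorem 3.** *Under* (A1) *and* (A2)*, this critical value gives coverage error*

(i) $O(n^{-k/2})$ *if $\theta\in\mathbb L$, and $O(n^{-K})$ if in addition $p$ is normal;*

(ii) $O(n^{-(k+1)/2})$ *if $\theta\notin\mathbb L$.*

For $k=1,2$, part (ii) matches the adaptive bootstrap of Cheung, Lee and Young (2006), without a preliminary test of $\theta\in\mathbb L$. The interpolation weights grow with $r$, and we make no claim about finite samples.

## 5. $p$ Unknown

For the nonparametric bootstrap, a rule is a function $\xi(u,P)$ of a distribution $P$. Samples are drawn from $P$, the root is centred at the mean of $P$, and the empirical distribution replaces $\bar X_N$ as the argument of every rule.

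**Theorem 4.** *Under* (A1) *and* (A2)*, Theorem 1 and Proposition 2 hold for the nonparametric bootstrap. The nonparametric version of the procedure in Section 4.2 has coverage error $O(n^{-k/2})$ for every $\theta$.*

## A. Appendix

### A.1. A smooth representation

Fix $\theta$, $\eta>0$ and $K\ge1$. If $\theta\in\mathbb L$, put $\bar J=J$, $x_0=H^{-1}(\alpha)$ and $\psi(z,\nu,\vartheta,s)=\Psi(z,\nu)$. Otherwise put $\bar J=0$, $x_0=G^{-1}(\alpha)$ and
$$\psi(z,\nu,\vartheta,s)=f\Big(z-cs\frac{J(\vartheta+sz)}{\|J(\vartheta+sz)\|^2}\Big).$$
In both cases $\nu$ lies in the range of $\bar J$, and $R_N=\psi(Z_N,N^{1/2}\bar J\vartheta,\vartheta,N^{-1/2})$.

We say that $\xi$ is *represented by $\Gamma$ at sizes $m_1,\ldots,m_j$* if
$$\xi(u,\vartheta)=\Gamma(u,m_1^{1/2}\bar J\vartheta,\ldots,m_j^{1/2}\bar J\vartheta,\vartheta,\lambda_n)+O(n^{-K}),$$
uniformly while the argument of $\Gamma$ stays in a fixed neighbourhood of a base point $(u_0,0,\ldots,0,\theta,0)$. Here $\Gamma$ is $C^\infty$ and independent of $n$, and $\lambda_n\to0$ is a parameter vector. All bounds below are uniform over $\eta$-admissible sizes.

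For a density with all moments, the Edgeworth expansion of $Z_N$ through order $N^{-b/2}$ has total variation error $o(N^{-b/2})$, for every $b$ (Bhattacharya and Ranga Rao (1976, Theorem 19.5)). Take $b\ge2K/\eta$, and write the Edgeworth density as $\phi(z,s)$, with $s=N^{-1/2}$. It is a polynomial in $(z,s)$ times the density of $Z$, and $\phi(-z,-s)=\phi(z,s)$.

**Lemma 1.** *Let $\xi$ be nondecreasing in $u$ and represented by $\Gamma$, with $\Gamma=x_0$ and $\partial_u\Gamma>0$ at the base point. Let $n^\eta\max(1,m_1,\ldots,m_j)\le N\le n$. Put $\epsilon_i=(m_i/N)^{1/2}$ and $s=N^{-1/2}$. For a large constant $B$, the function $\pi_N[\xi]$ is represented at size $N$, with parameters $(\lambda,\epsilon,s)$, by*
$$\Pi=\int_{\|z\|\le B}1\{\psi(z,\nu,\vartheta,s)\le\Gamma(u,\epsilon_1y,\ldots,\epsilon_jy,\vartheta+sz,\lambda)\}\,\phi(z,s)\,dz,\tag{4}$$
*where $y=\nu+\bar Jz$. At the base point, $\Pi=\alpha$ and $\partial_u\Pi>0$. Moreover, $\Pi^{-1}$ represents $\pi_N[\xi]^{-1}$.*

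*Proof.* At the base point, $\{\psi=x_0\}$ is a nonempty compact set on which $\psi$ is smooth with nonzero gradient. Off $\mathbb L$, this follows directly from (A2). On $\mathbb L$, the set avoids $Jz=0$. The range of the differential of $w(z)=z-cJz/\|Jz\|^2$ contains $\mathbb L$ and $Jz$, and hence $w(z)$, so (A2) again applies.

Choose $B$ so that, near the base point and for large $n$, $\psi>x_0+1$ on $B-1\le\|z\|\le n^{\eta/4}$. The implicit function theorem and a partition of unity show that (4) is smooth. Its value at the base point is $\alpha$, and its $u$-derivative is $\partial_u\Gamma$ times a positive surface integral. The same local coordinates show that changing the threshold by at most $\delta$ changes (4) by $O(\delta)$.

By Rosenthal's inequality, $\|Z_N\|\le n^{\eta/4}$ except with probability $O(n^{-K})$. On this event, both $m_i^{1/2}\bar J\bar X_N=\epsilon_i(\nu+\bar JZ_N)$ and $\bar X_N-\vartheta=sZ_N$ are $O(n^{-\eta/4})$. We may therefore replace $\xi$ by $\Gamma+O(n^{-K})$, and then the law of $Z_N$ by $\phi$. This proves (4). Finally, $\pi_N[\xi]$ is monotone and $\partial_u\Pi$ is locally bounded below, so their inverses also differ by $O(n^{-K})$. ∎

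Taking $\xi(u,\vartheta)=u$ and $u_0=x_0$ gives a representation of $q_N$. Composition in (1) then gives one for every admissible scheme.

### A.2. Proof of Theorem 1

Put $m_0=1$, $m_{k+1}=n$ and $\epsilon_j=(m_{j-1}/m_j)^{1/2}$, so that $s_j=m_j^{-1/2}=\epsilon_1\cdots\epsilon_j$. Start from $\Gamma_0=u$. Let $\Pi_j$ be (4) with $s=s_j$ and threshold $\Gamma_{j-1}(u,\epsilon_jy,\vartheta+s_jz)$, and define
$$\Gamma_j(u,\nu,\vartheta)=\Gamma_{j-1}\big(\Pi_j^{-1}(u,\nu,\vartheta),\epsilon_j\nu,\vartheta\big),\qquad j\le k+1.\tag{5}$$
These functions are smooth in $\epsilon_1,\ldots,\epsilon_j$, regarded as independent real variables near zero. For $j\le k$, $\Gamma_j$ represents $\xi_j$ at size $m_j$.

Write $\gamma_j(\epsilon_1,\ldots,\epsilon_j)=\Gamma_j(\alpha,0,\theta)$. Up to $O(n^{-K})$, the coverage is $\alpha'=\Pi_{k+1}(\alpha,0,\theta)$. By (5), $\Gamma_{k+1}(\alpha',0,\theta)=\gamma_k$, so
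$$|\alpha'-\alpha|\asymp|\gamma_{k+1}-\gamma_k|.\tag{6}$$

Suppose that $\epsilon_i=0$. Then $s_i=s_{i+1}=\cdots=0$, and the threshold in $\Pi_i$ does not depend on $z$. By (5), $\Gamma_i$ is then the quantile function of $\psi(Z,\nu,\vartheta,0)$, whatever $\Gamma_{i-1}$ may be. Hence
$$\gamma_j(\epsilon_1,\ldots,\epsilon_{i-1},0,\epsilon_{i+1},\ldots,\epsilon_j)=\gamma_{j-i+1}(0,\epsilon_{i+1},\ldots,\epsilon_j).\tag{7}$$
In particular, $\partial\gamma_j/\partial\epsilon_i$ vanishes whenever any later argument vanishes. Smoothness gives
$$\partial\gamma_j/\partial\epsilon_i=O(|\epsilon_{i+1}\cdots\epsilon_j|).\tag{8}$$

Let $\epsilon=n^{-1/(2k+2)}$. For the stated sizes, $\epsilon_i=O(\epsilon)$, and $\epsilon_{i+1}-\epsilon_i=O(\epsilon^{2i-1})$ for $2\le i\le k$. By (7) and (8),
$$\gamma_{k+1}=\gamma_k(0,\epsilon_3,\ldots,\epsilon_{k+1})+O(\epsilon^k),\qquad \gamma_k=\gamma_k(0,\epsilon_2,\ldots,\epsilon_k)+O(\epsilon^k).\tag{9}$$
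The leading terms differ by $\sum_{i=2}^kO(\epsilon^{2i-1}\epsilon^{k-i})=O(\epsilon^k)$. Part (i) follows from (6).

Now let $f$ be even. Then $\psi(-z,-\nu,\vartheta,-s)=\psi(z,\nu,\vartheta,s)$. Substituting $-z$ for $z$ in (4), we find inductively that $\Pi_j$ and $\Gamma_j$ are unchanged when $\nu$ and any one $\epsilon_i$, $i\le j$, change sign together. Thus $\gamma_j$ is even in each argument, and (8) improves to $O(|\epsilon_i|\epsilon_{i+1}^2\cdots\epsilon_j^2)$. The remainders in (9) become $O(\epsilon^{2k})$. The leading terms differ by $\sum_iO(\epsilon^{2i-1}\epsilon^{1+2(k-i)})=O(\epsilon^{2k})$, which proves (ii). ∎

### A.3. Proof of Theorem 2

We shall find a linear combination of the coverage errors of several roots in which only the deepest nodes survive.

*Step 1: reduction to polynomials.* Let $\theta\in\mathbb L$. Since $p$ is normal, $\phi$ is the standard normal density $\varphi$, and the representations do not involve $s$ or $\vartheta$. Put $\epsilon_v=(n_v/n_{{\rm parent}(v)})^{1/2}\le n^{-\eta/2}$, and fix an integer $r\ge\max(2k,2/\eta)$. Lemma 1 gives
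$${\rm CE}=E_f(\epsilon)+O(n^{-1}),$$
where $E_f$ is a Taylor polynomial of degree $r$ in the $\epsilon_v$.

Let $\mathcal E$ be the span of $\{E_f:f\in\mathcal F_\iota\}$. It is finite-dimensional, so finitely many roots span it; call their set $\mathcal F_0$. Put $\delta_n=\max_{\mathcal F_0}|{\rm CE}|+n^{-1}$. Then
$$E(\epsilon)=O(\delta_n)\quad\text{for each fixed }E\in\mathcal E.\tag{10}$$

Let $x_0$ be the value of $H^{-1}(\alpha)$ for the Euclidean norm. Identify $\mathbb L^\perp$ with $\mathbb R^{d_0}$, and let $\mathcal P$ be the space of polynomials on it of degree at most $r$. For $0\le j\le r$, define an operator $\mathsf M_j=\mathsf M_j(f)$ on $\mathcal P$ by taking $\mathsf M_j[g]$ to be the degree-$r$ Taylor polynomial, at $\nu=0$, of
$$\partial_x^j\,\mathbb E\big[g(\nu+JZ)1\{\Psi(Z,\nu)\le x\}\big]\Big|_{x=x_0}.$$

Suppose $\mathsf M_0[1](0)=\alpha$, so that $H^{-1}(\alpha)=x_0$ for $f$ too. Write the threshold in (4) as $x_0+\Delta(y)$. Modulo terms of total degree above $r$ in $u-u_0$, $\nu$ and the ratios,
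$$\Pi=\mathsf M_0[1]+\sum_{j=1}^r\frac1{j!}\mathsf M_j[\Delta^j].\tag{11}$$
This follows from Taylor's formula in $t$ and the identity
$$\partial_t^j\,\mathbb P\{\Psi-t\Delta\le x\}=\partial_x^j\,\mathbb E[\Delta^j1\{\Psi-t\Delta\le x\}]$$
on $\|Z\|\le B$, which is checked by integrating against a test function of $x$. Each power of $y$ in $\Delta$ carries an equal power of the ratios, so polynomials outside $\mathcal P$ are not needed.

Now $E_f$ is computed from (11) by finitely many compositions and inversions of power series. The $u$-derivatives to be inverted equal $1$ or $\mathsf M_1[1](0)$ at the base point. Therefore
$$E_f=\mathbf E(\mathsf M_0,\ldots,\mathsf M_r),$$
where $\mathbf E$ is a rational map whose only denominators are powers of $\mathsf M_1[1](0)$.

*Step 2: varying the root.* For $v\ne0$, the equation $y-cy/\|y\|^2=v$ has the two solutions
$$y_\pm(v)=\tfrac12v\{1\pm(1+4c/\|v\|^2)^{1/2}\}.$$
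For $w\notin\mathbb L$, let $\mathsf N_w^\pm[g]$ be the degree-$r$ Taylor polynomial in $\nu$ of
$$g(y_\pm)\,\varphi(w-Jw+y_\pm-\nu)\,|\det y_\pm'|,$$
with $y_\pm$ and its derivative evaluated at $Jw+\nu$. Put $\mathsf N_w=\mathsf N_w^++\mathsf N_w^-$. If $f$ and $f_*$ agree outside a compact set disjoint from $\mathbb L$, a change of variables gives
$$\mathsf M_j(f)-\mathsf M_j(f_*)=\partial_x^j\int\big(1\{f(w)\le x\}-1\{f_*(w)\le x\}\big)\mathsf N_w\,dw\,\Big|_{x=x_0}.\tag{12}$$

Put $\bar{\mathsf N}_w=\mathsf N_w$ if $\iota=1$, and $\bar{\mathsf N}_w=(\mathsf N_w+\mathsf N_{-w})/2$ if $\iota=2$. Define $\bar{\mathsf N}_w^\pm$ likewise. Let $\mathcal V$ be the span of the $\bar{\mathsf N}_w$, and let $D=\dim\mathcal V$. The map $w\mapsto\bar{\mathsf N}_w$ is analytic on the connected set $\mathbb R^d\setminus\mathbb L$, so its values on any nonempty open set span $\mathcal V$.

Choose small balls $U_0,\ldots,U_D$ centred on the sphere $\|w\|=x_0$, with the closures of all the $\pm U_i$ disjoint from one another and from $\mathbb L$. We can successively choose $w_i\in U_i$, $1\le i\le D$, arbitrarily near the centres, so that the $\bar{\mathsf N}_{w_i}$ form a basis of $\mathcal V$. Add small smooth bumps to the norm, in $U_1,\ldots,U_D$ to make its value $x_0$ at each $w_i$, and then in $U_0$ to restore $H(x_0)=\alpha$. When $\iota=2$, reflect every bump through the origin. This gives a root $f_*\in\mathcal F_\iota$.

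Take nonnegative bumps $\chi_i$ concentrated near $w_i$, again reflected if $\iota=2$, and set
$$f_\tau=f_*-\sum_{i=1}^D\sum_{j=0}^r\tau_{ij}\chi_i(f_*-x_0)^j.$$
At $\tau=0$, the $\tau_{ij}$-derivative of the integral in (12) is
$$(x-x_0)^j\int_{f_*=x}\frac{\chi_i\bar{\mathsf N}_w}{\|\nabla f_*\|}\,dS.$$
For sufficiently concentrated $\chi_i$, these surface integrals at $x_0$ form a basis of $\mathcal V$. The derivative of $\tau\mapsto(\mathsf M_j(f_\tau))_{j\le r}$ is thus block triangular and maps onto $\mathcal V^{r+1}$. By the inverse function theorem, roots in $\mathcal F_\iota$ realize a nonempty relatively open subset of the affine space
$$\mathcal A=\{(\mathsf M_j):\ \mathsf M_j\in\mathsf M_j(f_*)+\mathcal V,\ \ \mathsf M_0[1](0)=\alpha\}.$$
Any linear functional annihilating $\mathcal E$, composed with $\mathbf E$, is a rational function that vanishes on this subset. Consequently
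$$\mathbf E(\mathsf M)\in\mathcal E\quad\text{for all }\mathsf M\in\mathcal A\text{ with }\mathsf M_1[1](0)\ne0,\tag{13}$$
whether or not $\mathsf M$ comes from a root.

*Step 3: two properties of Stein shrinkage.* Let $h(\nu)=\nu_1$ if $\iota=1$, and $h(\nu)=\nu_1\nu_2$ if $\iota=2$.

**Lemma 2.** (a) *The set $\{\mathsf Q[1]:\mathsf Q\in\mathcal V\}$ is $\mathcal P$ if $\iota=1$, and is the even part of $\mathcal P$ if $\iota=2$.*

(b) *Some $\mathsf Q\in\mathcal V$ has $\mathsf Q[1]=0$ and $\mathsf Q[h]=1+h$.*

*Proof.* (a) Since $\mathsf N_{-w}[1](\nu)=\mathsf N_w[1](-\nu)$, it suffices to treat $\iota=1$. Take $w\in\mathbb L^\perp$ and $v=w+\nu$. In polar coordinates, the function whose Taylor polynomial is $\mathsf N_w[1]$ has the form
$$\|v\|^{1-d_0}A(v/\|v\|,\|v\|,\nu).$$
Here $A$ is smooth, because $\|y_\pm\|=\{(\|v\|^2+4c)^{1/2}\pm\|v\|\}/2$, and $A(\cdot,0,0)$ is a positive constant $A_0$. As $w\to0$, the derivative $\partial_\nu^a$ of this function at $\nu=0$ is therefore
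$$A_0\,\partial^a\|w\|^{1-d_0}+O(\|w\|^{2-d_0-|a|}).$$

If (a) failed, a nontrivial combination of these derivatives would vanish for all $w\neq0$. Its highest-order part $\Lambda(\partial)$, of order $j$ say, would annihilate $\|w\|^{1-d_0}$ away from the origin. The Fourier transform of $\|w\|^{1-d_0}$ is a nonzero multiple of $\|t\|^{-1}$, so $\Lambda(t)/\|t\|$ would be a polynomial. This function is positively homogeneous of degree $j-1$ but has parity $(-1)^j$. Hence $\Lambda=0$, a contradiction.

(b) We first show that $\bar{\mathsf N}^+_w\in\mathcal V$ for nonzero $w\in\mathbb L^\perp$. Write $w=(\rho-c/\rho)e$, with $\|e\|=1$ and $\rho>c^{1/2}$. Then $y_+=\rho e$ and $y_-=-ce/\rho$. Derivatives of $y_\pm$ are rational functions of $y_\pm$. A linear functional therefore takes values $e^{-\rho^2/2}B_+(\rho)$ and $e^{-c^2/(2\rho^2)}B_-(\rho)$ on $\bar{\mathsf N}_w^\pm$, with $B_\pm$ rational. If it annihilates $\mathcal V$, these values sum to zero. Letting $\rho\to\infty$ forces $B_-=0$, and so $B_+=0$, as required.

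After division by $\mathsf N_w^+[1](0)$, the operator $\mathsf N_w^+$ maps $g$ to $g(y_+(w+\nu))\,\varrho_w(\nu)$, for a weight $\varrho_w$ with $\varrho_w(0)=1$. We have $y_+(v)=v+cv/\|v\|^2+O(\|v\|^{-3})$, with corresponding bounds on derivatives. Hence, coefficientwise in $\nu$ as $\|w\|\to\infty$,
$$y_+(w+\nu)=w+\nu+\frac{cw}{\|w\|^2}+O(\|w\|^{-2}),\qquad \varrho_w(\nu)=1+\frac{c\,w^{\rm T}\nu}{\|w\|^2}+O(\|w\|^{-2}).$$
Let $e_i$ be the coordinate vectors and let $t\to\infty$. The images of the pair $(1,h)$ under these normalized operators have the following limits:

- averaged over $w=\pm te_1$, they tend to $(1,(1+c)h)$;
- averaged over $w=\pm te_3$, they tend to $(1,h)$;
- at $w=t(e_1+e_2)$ and divided by $t^\iota$, they tend to $(0,1)$, as they also do at $-w$ when $\iota=2$.

The linear space $\{(\mathsf Q[1],\mathsf Q[h]):\mathsf Q\in\mathcal V\}$ is closed. It contains these three limits, and hence $(0,1+h)$. ∎

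*Step 4: proof of part* (i). By Lemma 2, $\mathcal A$ contains a family, affine in two real parameters $(\beta,t)$, with
$$\mathsf M_0[1]=\alpha+\beta h,\qquad \mathsf M_1=\mathsf P+t\mathsf Q,\qquad\mathsf P[1]=1,$$
and with the other $\mathsf M_j$ fixed. On this family $\mathbf E$ is a polynomial in $(\beta,t)$. By (13), all its coefficients lie in $\mathcal E$.

Write $\mathsf S_v[g](\nu)=g(\epsilon_v\nu)$, and ignore terms of degree two or more in $(u-u_0,\beta)$. We claim that (11) at node $v$ becomes $\alpha+(u-u_0)+\beta g_v$, where
$$g_v=h-\sum_{v'\text{ child of }v}\mathsf M_1\mathsf S_{v'}[g_{v'}].$$
At a leaf, $\Delta=u-u_0$ and the claim is immediate. Elsewhere, inverting and composing the children's functions gives $\Delta=u-\alpha-\beta\sum_{v'}g_{v'}(\epsilon_{v'}y)$. The claim then follows from $\mathsf M_1[1]=1$.

The coefficient of $\beta$ in $\mathbf E$ is thus
$$g_{\rm top}(0)=\sum_{j=1}^k(-1)^j\sum_{v_1,\ldots,v_j}\big(\mathsf M_1\mathsf S_{v_1}\cdots\mathsf M_1\mathsf S_{v_j}[h]\big)(0),$$
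where the inner sum runs over paths descending from the top node. Only paths of length $k$ contribute to $t^k$. Since $\mathsf Q\mathsf S_v[a+h]=\epsilon_v^\iota(1+h)$ for every constant $a$, the coefficient of $\beta t^k$ is
$$(-1)^k\sum_{v_1,\ldots,v_k}(\epsilon_{v_1}\cdots\epsilon_{v_k})^\iota=(-1)^k\sum_{v\text{ at level }k}(n_v/n)^{\iota/2}.$$
By (10), $(\ell/n)^{\iota/2}=O(\delta_n)$. As $n^{-1}=o((\ell/n)^{\iota/2})$, this proves (i).

*Step 5: proof of part* (ii). Apply Steps 1–3 to the ladder, using the ratios $\epsilon_2,\ldots,\epsilon_{k+1}$ of Section A.2 as variables. On the family of Step 4, to first order, $\Gamma_j=x_0+u-\alpha-\beta\tilde g_j$, where (5) gives
$$\tilde g_1=h,\qquad \tilde g_j=h-(\mathsf P-{\rm id}+t\mathsf Q)\mathsf S_j[\tilde g_{j-1}].$$
The coefficient of $\beta$ in $\mathbf E$ is $\tilde g_{k+1}(0)-\tilde g_k(0)$.

Both $\mathsf P-{\rm id}$ and $\mathsf Q$ annihilate constants, and both preserve evenness when $\iota=2$. Each $\mathsf S_j$ therefore contributes a factor $O(\epsilon_j^\iota)$. Put $b_i=(\epsilon_{k+1}\cdots\epsilon_{k-i+2})^\iota$ for $1\le i\le k$, and $b_{k+1}=0$. The coefficient of $\beta t^i$ is
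$$(-1)^i\big\{b_i(1+o(1))-(b_{i+1}/b_1)(1+o(1))\big\}.$$
By (10), $b_i=O(\delta_n+b_{i+1}/b_1)$. Downward induction from $i=k$ gives $b_1^k=O(\delta_n)$, that is,
$$(m_k/n)^{\iota k/2}=O(\delta_n).\tag{14}$$

Now take $\theta=\theta_1$, $\rho=\|J\theta\|$ and $e=J\theta/\rho$. On compact sets, the argument of $f$ in $\psi(Z,0,\theta,s)$, with $Z$ restricted to a large ball, has density
$$\varphi(w)\Big[1-\frac{cs}{\rho}e^{\rm T}w+\frac{s^2}{\rho^2}\Big\{c(d_0-2)-c\,w^{\rm T}(J-2ee^{\rm T})w+\frac{c^2}2\big((e^{\rm T}w)^2-1\big)\Big\}+O(s^3)\Big].$$
Integrate this over $\{f\le G^{-1}(\alpha)\}$. If $\iota=1$, choose $f$ so that this set is a centred ball with a small outward bulge in $e^{\rm T}w>0$. The coefficient of $s$ is then nonzero. If $\iota=2$, take $f=\|\cdot\|$. The coefficient of $s$ vanishes, and that of $s^2$ is a positive multiple of $c(d_0-2)-c^2/2\ne0$.

Off $\mathbb L$, $\gamma_j$ is a smooth function of $s_1,\ldots,s_j$. It equals $G^{-1}(\alpha)$ when $s_j=0$, and is even in $s_j$ if $f$ is even. When $s_1=\cdots=s_{j-1}=0$, it is the $\alpha$th quantile of $f$ under the density above with $s=s_j$. Hence $\gamma_j-G^{-1}(\alpha)=s_j^\iota(a+o(1))$, with $a\ne0$.

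Add this $f$ to $\mathcal F_0$ and include $\theta_1$ in the maximum defining $\delta_n$. By (6), $m_k^{-\iota/2}=O(\delta_n)$. Multiplying its $k$th power by (14) gives $n^{-\iota k/2}=O(\delta_n^{k+1})$, which proves (ii). ∎

### A.4. Proofs of Propositions 1 and 2

For Proposition 1, first let $\theta\in\mathbb L$. Up to $O(n^{-K})$, the error is a smooth function $E$ of $((m/n)^{1/2},(M/n)^{1/2},(L/M)^{1/2})$, with $E(0)=0$. On each of the first two axes, $\alpha+E$ is the coverage function of a non-iterated rule. On the third it is the inverse of that function. The linear part of $E$ is therefore a multiple of
$$(m/n)^{1/2}+(M/n)^{1/2}-(L/M)^{1/2}=O(n^{-2/5}),$$
and the quadratic remainder is also $O(n^{-2/5})$.

Off $\mathbb L$, the error is likewise smooth in $s_N=N^{-1/2}$, for $N=m,M,L,n$. It vanishes when $s_m=s_L$ and $s_M=s_n=0$, and has the same slope $a$ on the $s_m$ and $s_M$ axes. It therefore equals
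$$a(s_m-s_L+s_M)+O\{s_n+s_L(s_L-s_m+s_M)\}.$$
Both $s_L-s_m$ and $s_M$ equal $\frac12L^{-3/2}+O(L^{-5/2})$, so the error is $O(L^{-2})=O(n^{-2/5})$. ∎

For Proposition 2, let $\Omega(\nu,\vartheta,s)$ represent $q_N(\alpha,\vartheta)$, so that $\Omega(0,\vartheta,0)=x_0$. The critical value is represented at size $m$ by
$$5\Omega(2\nu,\vartheta,s/2)-2\Omega(\nu,\vartheta,s)-2\Omega(4\nu,\vartheta,s/4)=x_0+O(\|\nu\|^2+s^2).$$
Apply Lemma 1 to $u$ plus this critical value, with $u_0=0$ and $N=n$. At $u=0$ the threshold in (4) is $x_0+O(m/n+1/m)$, so the coverage is $\alpha+O(n^{-1/2})$. ∎

### A.5. Proof of Theorem 3

Take $\eta=\sigma/2$ and $\Lambda_0=0$. We show inductively that
$$\zeta_{i,N}(\vartheta)=\Lambda_i(\vartheta,N^{-1/2})+O(n^{-K}),\tag{15}$$
uniformly for $N\ge m_i$ and for $\vartheta$ near $\theta$ with $n^{(i+1/2)\sigma/2}\|\bar J\vartheta\|\le1$. Here $\Lambda_i$ is smooth, and $\Lambda_i(\theta,0)=x_0$ for $i\ge1$.

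Given (15) for $i-1$, the rule $u+\zeta_{i-1,N}$ is represented at size $n^{(i-1/2)\sigma}$. For $m_i\le N\le n$, Lemma 1 then represents $\omega_{i,N}$ by a smooth function $\Omega_i(\nu,\vartheta,s)$. At the sizes in (3), in the range of (15), both $\nu$ and $s$ are $O(n^{-\sigma/4})$. Taylor expansion gives
$$\omega_{i,N}=\sum_{|a|+b\le r}c_{ab}(\vartheta)\nu^as^b+O(n^{-K})=\sum_{j=-r}^rA_{ij}(\vartheta)N^{-j/2}+O(n^{-K}),$$
where
$$A_{ij}(\vartheta)=\sum_{b-|a|=j}c_{ab}(\vartheta)(\bar J\vartheta)^a.$$
After rescaling, (3) has a fixed invertible Vandermonde matrix. Hence $(a_{ij}-A_{ij})m_i^{-j/2}=O(n^{-K})$, and (15) holds with
$$\Lambda_i=\Lambda_{i-1}+A_{i,i-1}s^{i-1}+A_{ii}s^i.$$
One more application of Lemma 1 defines $\Omega_{k+1}$ and shows that the coverage error is $O(|\Omega_{k+1}(0,\theta,n^{-1/2})|+n^{-K})$.

Suppose $\bar J\vartheta=0$ and $\Omega_i(0,\vartheta,s)=O(s^{i-1})$, as is trivially true for $i=1$. Then
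$$\Omega_i(0,\vartheta,s)=A_{i,i-1}(\vartheta)s^{i-1}+A_{ii}(\vartheta)s^i+O(s^{i+1}).$$
The threshold $\Lambda_{i-1}(\vartheta+sz,s)+\Omega_i(0,\vartheta,s)$ makes (4) equal to $\alpha$. The threshold $\Lambda_i(\vartheta+sz,s)$ exceeds it by
$$\{A_{i,i-1}(\vartheta+sz)-A_{i,i-1}(\vartheta)\}s^{i-1}+O(s^{i+1}).\tag{16}$$
This is $O(s^i)$, so $\Omega_{i+1}(0,\vartheta,s)=O(s^i)$. Induction gives the order $n^{-k/2}$ for every $\theta$.

If $\theta\notin\mathbb L$, the argument applies to all $\vartheta$ near $\theta$, and $A_{10}\equiv x_0$. Whenever $A_{i,i-1}$ is constant, (16) is $O(s^{i+1})$. Then $\Omega_{i+1}=O(s^{i+1})$, and so $A_{i+1,i}\equiv0$. Induction proves (ii).

If $\theta\in\mathbb L$ and $p$ is normal, $\Omega_1$ depends on $\nu$ alone. Thus $\Lambda_i\equiv x_0$ and $\Omega_{i+1}=\Omega_1-x_0$ for every $i\ge1$. The latter vanishes at $\nu=0$, which completes (i). ∎

### A.6. Proof of Theorem 4

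We first extend Lemma 1. Let $x^{(r)}$ be the vector of monomials in $x$ of degrees $1,\ldots,r$, where $r$ now denotes a moment order. Write $\kappa_r(P)$ and $\chi_r(t,P)$ for its mean and characteristic function under $P$, and let $P_0$ be the true distribution. Define $\mathcal N(r,\delta)$ by the conditions
$$\|\kappa_r(P)-\kappa_r(P_0)\|<\delta,\qquad \sup_{\|t\|\le n^r}|\chi_r(t,P)-\chi_r(t,P_0)|<\delta.$$
In a representation, replace the separate argument $\vartheta$ by $\kappa=\kappa_r(P)$, which includes the mean $\vartheta$ of $P$. Require the approximation only for $P\in\mathcal N(r,\delta)$, for some $r$ and $\delta$. Given $(r,\delta)$, we prove Lemma 1 uniformly over $P\in\mathcal N(r',\delta')$, with $r'$ large and $\delta'$ small.

Let $\hat P$ be the empirical distribution of $N$ draws from $P$, and put $V=N^{1/2}\{\kappa_r(\hat P)-\kappa_r(P)\}$. By Rosenthal's inequality, $\|V\|\le n^{\eta/4}$ and $\kappa_{2r}(\hat P)$ is bounded, except with probability $O(n^{-K})$. The latter bound controls the Lipschitz constant of $\chi_r(\cdot,\hat P)$. Hoeffding's inequality on a grid of polynomially many points then gives $\hat P\in\mathcal N(r,\delta)$ with probability $1-O(n^{-K})$. So the given representation applies at $\hat P$.

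No nontrivial combination of the monomials is constant. For large enough $j$, the polynomial map $(x_1,\ldots,x_j)\mapsto\sum_i x_i^{(r)}$ therefore has a surjective derivative somewhere, and hence almost everywhere. Under $P_0$ this sum has a density. It follows that $x^{(r)}$ has nonsingular covariance, and that $\sup_{\|t\|\ge a}|\chi_r(t,P_0)|<1$ for each $a>0$.

Add to $V$ an independent standard normal vector multiplied by $n^{-K-1}$. Except with negligible probability, this changes the difference between root and threshold by $O(n^{-K})$ near the relevant level set. We estimate the characteristic function of the smoothed vector in three ranges.

- For $\|t\|\le aN^{1/2}$, the characteristic function of $V$ differs from its Edgeworth expansion through order $N^{-b/2}$ by at most $CN^{-(b+1)/2}(1+\|t\|)^Ce^{-\|t\|^2/C}$. The constants $a$ and $C$ depend only on $b$, the dimension, moments of order $b+3$ and covariance bounds (Bhattacharya and Ranga Rao (1976, Section 9)).
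- For $aN^{1/2}<\|t\|\le n^{K+2}$, it is at most $\rho^N$ in modulus, for a fixed $\rho<1$, by the definition of $\mathcal N(r',\delta')$.
- For larger $t$, the normal factor makes its integral smaller than every power of $n$.

Take $b\ge2K$ large. Fourier inversion gives an Edgeworth density $\phi(v,s,\kappa')$, with $\kappa'=\kappa_{r'}(P)$, whose $L^1$ error on $\|v\|\le2n^{\eta/4}$ is $O(n^{-K})$. The mass outside this ball, and the effect of the smoothing on $\phi$, are also $O(n^{-K})$.

Thus (4) holds with integration over $v=(z,v')$, $\|z\|\le B$, with $\kappa+sv$ in place of $\vartheta+sz$, and with a smooth cutoff in $sv$ that equals one near zero. For fixed $v'$, treat $sv'$ as a further small parameter in the proof of Lemma 1. All derivatives of the $z$-integral are bounded by a polynomial in $v'$ times a Gaussian factor, so the full integral is smooth. This proves the extension.

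At $s=0$ the integral reduces to a normal integral over $z$ with $\kappa$ fixed, so (7) is unchanged. Also, $\phi(-v,-s,\kappa')=\phi(v,s,\kappa')$, and $sv$ is invariant under this change of signs. Section A.2 therefore proves both parts of Theorem 1. In Proposition 2, the threshold acquires an extra term $O(n^{-1/2}\|v\|)$, which contributes $O(n^{-1/2})$.

Finally, in Section A.5, expression (16) is $O(s^i)$ times a polynomial in $\|v\|$, which is integrable against $\phi$. Marginals of Edgeworth densities are the Edgeworth densities of the corresponding subvectors. Enlarging the moment vector between levels therefore changes the integrals by only $O(s^{2K})$. The induction gives $O(n^{-k/2})$ as before. ∎
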